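# k-MLE and Hidden Concavity: Paths, Distances, Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Yue and Solo for k-MLE clustering assumes that the log-likelihood of every cluster has a negative definite Hessian at its stationary points. We ask which parametric families meet such a condition on all data sets. For a regular family, we prove that its semidefinite form holds if and only if any two parameters are joined by a path along which the log-likelihood of every possible observation is concave. With one parameter, this amounts to concavity after a change of variable. With two, it is strictly more general than geodesic concavity. We give a Gaussian family that meets the condition but is not geodesically concave for any distance function. We give another that is not geodesically concave for any affine connection, even after over-parametrization. As an application, k-VARs with general driving noise meets the semidefinite condition exactly when the noise density is log-concave.

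## I. Introduction

Likelihood-based hard clustering fits a model to each cluster, reassigns the data, and repeats. The clusters are chosen by the algorithm and need not resemble typical samples from the model. A convergence theory therefore has to control the likelihood of arbitrary collections of observations.

**k-MLE.** Yue and Solo [1], building on Selim and Ismail [3], obtain this control by imposing the uniqueness conditions of Mäkeläinen, Schmidt and Styan [2] on every cluster. They stress that k-MLE needs no distance or divergence. Yet both of their applications, k-Bregman [4] and k-VARs, have log-likelihoods that are concave in suitable coordinates. This raises two questions. Does uniqueness for every cluster force some form of concavity? If it does, is there a distance behind that concavity after all? We answer yes to the first and no to the second.

**Sufficient Conditions.** The usual route to uniqueness is concavity in well-chosen coordinates [5], [6]. The Cauchy location-scale family [7] and several covariance models are explained by concavity along the geodesics of a Riemannian metric [8], [9]. Alexandr and Hoşten [10] catalogue Gaussian models in which every stationary point of the likelihood is a global maximum.

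**Converses.** The Bunt–Motzkin theorem says that a closed Euclidean set with unique nearest points is convex. It has an analogue for Bregman divergences whose generator is finite everywhere [11, Fact 3.2]. A function has only global minima as stationary points exactly when it is invex [12], and Martínez-Legaz [13] extends this to nonnegative combinations of finitely many functions. Invexity is a first-order inequality at a point and does not supply a curve. Wang and Ye [14, Prop. 3.4] show that a single smooth function that is convex near its stationary points is geodesically convex for some connection. Applied to a cluster, this gives a geometry that depends on the data.

**Results.** Theorem 8 gives a necessary and sufficient condition for any regular family, exponential or not. The paths it produces serve all data sets at once. Theorems 10 and 11 show that these paths cannot in general be replaced by straight lines in new coordinates, or by the geodesics of a distance or of a connection.

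Section II formulates the problem and Section III proves the characterization. Section IV presents the two Gaussian families. Section V returns to k-MLE and k-VARs, and Section VI concludes. The longer proofs are in an appendix.

## II. The Uniqueness Hypothesis

### A. Background

Let $p(x;\theta)>0$ be probability densities on a sample space $\mathcal X$, with $\theta$ in a connected open set $\Omega\subset\mathbb R^q$. Write
$$\ell_x(\theta)=\ln p(x;\theta),\qquad s_x=\nabla\ell_x,\qquad H_x=\nabla^2\ell_x .$$
Given data $x_1,\dots,x_N$, k-MLE applies cyclic ascent to
$$\mathcal L(\tau,\Theta)=\sum_{n=1}^N\sum_{k=1}^K\tau_{n,k}\,\ell_{x_n}(\theta_k).$$
The label matrix $\tau$ is binary with unit row sums. The analysis in [1] relaxes it to the *analog* set $\mathcal A$ of matrices whose rows are probability vectors. It then studies the concentrated log-likelihood $F(\tau)=\sup_\Theta\mathcal L(\tau,\Theta)$.

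**Definition 1 (cluster).** An *analog cluster* is a nonzero, finitely supported function $w:\mathcal X\to[0,\infty)$. It is a *cluster* if its values are integers. Its log-likelihood is $\lambda_w=\sum_xw_x\ell_x$.

Up to scale, these are the weightings given by a column of a label matrix on some data set. The uniqueness result used in [1] is as follows.

**Theorem 1 ([2, Corollary 2.5]).** *Let $g$ be twice continuously differentiable on a connected open set $W\subset\mathbb R^q$. Suppose that $g$ tends to a constant $c\in[-\infty,\infty)$ as its argument leaves every compact subset of $W$. Suppose also that its Hessian is negative definite at every stationary point. Then $g$ has exactly one stationary point, which is its global maximizer.*

We say that a family satisfies the *uniqueness hypothesis* if $\lambda_w$ meets these conditions on $\Omega$ for every cluster $w$. This is the hypothesis of [1, Theorem 11], required of all data sets.

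### B. Formulation

We call a family *regular* if it obeys the following.

**Assumption 1.**

(a) Each $\ell_x$ is $C^2$, and distinct parameters give distinct distributions.

(b) At every $\theta$, we have $\mathbb E_\theta s_x=0$, and $-\mathbb E_\theta H_x=\mathbb E_\theta s_xs_x^\top$ is finite and positive definite.

(c) There is a finite set $D_0\subset\mathcal X$ such that $\{\theta\in\Omega:\ell_x(\theta)\ge b\text{ for all }x\in D_0\}$ is compact for every real $b$.

Part (c) holds as soon as a single cluster meets the boundary condition of Theorem 1 with $c=-\infty$.

**Definition 2 (concave path).** A continuous map $\gamma:[0,1]\to\Omega$ is a *concave path* if $t\mapsto\ell_x(\gamma(t))$ is concave for every $x\in\mathcal X$.

We compare five properties of a family.

- **U1:** For every cluster $w$, the Hessian of $\lambda_w$ is negative semidefinite at every stationary point.
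- **U2:** The same holds for every analog cluster supported on at most $q+1$ points.
- **U3:** For every $\theta\in\Omega$ and $v\in\mathbb R^q$ there is $a\in\mathbb R^q$ such that
$$v^\top H_x(\theta)v+s_x(\theta)^\top a\le0\quad\text{for all }x\in\mathcal X.\tag{1}$$
- **U4:** For every analog cluster $w$, every stationary point of $\lambda_w$ is a global maximizer.
- **U5:** Any two points of $\Omega$ are joined by a concave path.

The uniqueness hypothesis implies U1. The left side of (1) is the second derivative of $\ell_x$ along a curve with velocity $v$ and acceleration $a$.

## III. Uniqueness Forces Concavity

Assumption 1 is in force throughout this section. The argument has three parts. We first reduce U1 to the pointwise inequality (1). We then pass from local to global maxima. Finally we construct the paths.

### A. From Clusters to a Pointwise Inequality

**Lemma 2.** *Fix $\theta\in\Omega$.*

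(i) *For some finite $D\subset\mathcal X$, the origin is interior to the convex hull of $\{s_x(\theta):x\in D\}$.*

(ii) *Every finite subset of $\mathcal X$ lies in the support of an analog cluster $u$ with $\nabla\lambda_u(\theta)=0$.*

(iii) *Some analog cluster $u$ has $\nabla\lambda_u(\theta)=0$ and $\nabla^2\lambda_u(\theta)$ negative definite.*

*Proof.* See Appendix A. ∎

**Proposition 3.** *U1 implies U2, and U2 implies U3. Neither implication uses Assumption 1(c).*

*Proof.* Suppose that an analog cluster $w$ has a stationary point $\theta$ at which the Hessian has a positive eigenvalue. Take $u$ from Lemma 2(iii). Then $\det\nabla^2\lambda_{w+\epsilon u}(\theta)$ is a nonzero polynomial in $\epsilon$. So for small $\epsilon>0$, the point $\theta$ is stationary for $\lambda_{w+\epsilon u}$, with a nonsingular Hessian that still has a positive eigenvalue.

By the implicit function theorem, such a stationary point persists when the weights are replaced by nearby rationals. Clearing denominators gives a cluster that violates U1. This proves the first implication.

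Now assume U2 and fix $\theta$ and $v$. Consider the convex cone in $\mathbb R^{q+1}$ generated by the vectors $(s_x,\,v^\top H_xv)$. By Carathéodory's theorem, each of its points is a nonnegative combination of at most $q+1$ generators. So U2 says that the cone omits $(0,1)$. Separation gives $(a,b)\ne0$ with
$$s_x^\top a+b\,v^\top H_xv\le0\le b\quad\text{for all }x.$$
Lemma 2(i) rules out $b=0$. Dividing by $b$ gives (1). ∎

### B. From Local to Global Maxima

**Proposition 4.** *U3 implies U4.*

*Proof.* See Appendix B. ∎

*Remark.* For a single function, "definite" cannot be weakened to "semidefinite" in Theorem 1, as $4\theta^3-3\theta^4$ shows. For a regular family, the semidefinite condition on all clusters does exclude spurious stationary points. No boundary condition is needed on the cluster in question.

### C. Concave Paths

**Definition 3 (dominating midpoint).** A point $z\in\Omega$ is a *dominating midpoint* of $\theta$ and $\theta'$ if
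$$p(x;z)\ge\sqrt{p(x;\theta)\,p(x;\theta')}\quad\text{for all }x\in\mathcal X.$$

This is a midpoint form of Fan's concavity condition for families of functions [15].

**Lemma 5.** *Under U4, any two points have a dominating midpoint.*

*Proof.* Put $y_x=\frac12(\ell_x(\theta)+\ell_x(\theta'))$ and let $D\supset D_0$ be finite. By Assumption 1(c), the function $\min_{x\in D}(\ell_x-y_x)$ attains its maximum $m$ at some point $z$.

No direction at $z$ has positive inner product with all the scores of the terms attaining this minimum. By Gordan's theorem there are weights $w$ on those terms, nonnegative and summing to one, with $\nabla\lambda_w(z)=0$. Then U4 gives
$$m=\lambda_w(z)-\tfrac12\big(\lambda_w(\theta)+\lambda_w(\theta')\big)\ge0 .$$
So the compact set $\{z:\ell_x(z)\ge y_x\text{ for all }x\in D\}$ is nonempty. These sets have the finite intersection property as $D$ varies, so they have a common point. ∎

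Repeated bisection does not finish the job. It gives a curve along which each $\ell_x$ lies above certain chords, but the two halves may meet in a convex corner. All the intermediate points have to be chosen together, and we do this with a fixed point argument.

**Proposition 6.** *If any two points have a dominating midpoint, then U5 holds.*

*Proof.* See Appendix C. ∎

*Remark.* Descombes and Lang [16] use chains in which each point is a midpoint of its neighbours to improve systems of geodesics in metric spaces. They rely on a contraction property of the metric. Here there is no metric, and we use Brouwer's theorem together with the fact that densities integrate to one.

**Lemma 7.** *Every concave path is differentiable on $[0,1]$, with a Lipschitz derivative.*

*Proof.* See Appendix D. ∎

These results combine to give the characterization.

**Theorem 8.** *For a regular family, U1–U5 are equivalent. In particular, under the uniqueness hypothesis any two parameters are joined by a $C^{1,1}$ path along which the log-likelihood of every cluster of every data set is concave.*

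*Proof.* Propositions 3 and 4 give U1 ⇒ U2 ⇒ U3 ⇒ U4. Lemma 5 and Proposition 6 give U4 ⇒ U5.

Assume U5, and let $\theta_0$ be stationary for $\lambda_w$. Join it to any $\theta_1$ by a concave path $\gamma$. By Lemma 7, the concave function $\lambda_w\circ\gamma$ has derivative zero at $0$. Hence $\lambda_w(\theta_1)\le\lambda_w(\theta_0)$. This proves U4, which implies U1. ∎

*Remark.* Consider centred Gaussian families whose precision matrices $P(\theta)$ embed $\Omega$ as a closed smooth submanifold of the positive definite cone. Theorem 8 turns the catalogue in [10] into a criterion for these families. All stationary points of all sample likelihoods are global maxima if and only if any two members are joined, within the model, by a path on which $P$ is matrix convex and $\ln\det P$ is concave.

### D. One Parameter

**Proposition 9.** *If $q=1$, then U1 holds if and only if there is a $C^1$ change of parameter that makes every $\ell_x$ concave.*

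*Proof.* Such a change gives U5. Conversely, assume U3 and take $v=1$. The largest solution of (1) is
$$a(\theta)=\inf\{-H_x(\theta)/s_x(\theta):s_x(\theta)>0\}.$$
This function is upper semicontinuous. It is locally bounded because Lemma 2(i) supplies scores of both signs.

Put $J=\exp\int a\,d\theta$ and $\eta=\int J^{-1}d\theta$. Then $d\ell_x/d\eta=s_xJ$ is locally Lipschitz in $\theta$, with derivative $(H_x+s_xa)J\le0$ almost everywhere. So $\ell_x$ is concave in $\eta$. ∎

## IV. Concave Paths Need Not Be Geodesics

Proposition 9 suggests that Theorem 8 might always come from hidden coordinates or a hidden metric. This fails already for $q=2$. Both families below are smooth, identifiable Gaussian families with nonsingular Fisher information, so Assumption 1(a),(b) hold. Their parameter sets can be made bounded, as in [1], by a diffeomorphism.

### A. No Distance

By a *distance* we mean a function $d:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal and obeys the triangle inequality. We require neither symmetry nor continuity. A family is *geodesically concave for $d$* if any two points are joined by a concave path $\gamma$ with
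$$d(\gamma(0),\gamma(t))=t\,d(\gamma(0),\gamma(1)),\qquad0\le t\le1.\tag{2}$$

Let a data vector consist of three independent pairs $(z_j,y_j)$ from the regression
$$y=\mu+\sigma^{4+2\sqrt2}\,z+\sigma\epsilon,\qquad\mu\in\mathbb R,\quad\sigma>0,\tag{3}$$
where $z$ and $\epsilon$ are independent standard normal variables. We remove from the sample space the null set on which the three pairs are collinear. The exponent is chosen so that concave paths are unique.

**Theorem 10.** *The family (3) satisfies the uniqueness hypothesis, but it is not geodesically concave for any distance.*

*Proof.* Put $\omega=1+\sqrt2$, so that $\omega^2=1+2\omega$. Use the coordinates $\alpha=\mu/\sigma$ and $\beta=-\ln\sigma$. Up to a constant, one pair contributes $f=\frac12r^2-\beta$ to the negative log-likelihood, where
$$r=h(\beta)-\alpha,\qquad h(\beta)=e^{\beta}y-e^{-\omega^2\beta}z .$$
The function $h$ satisfies $h''=-2\omega h'+\omega^2h$. Along a curve $(\alpha(t),\beta(t))$, set
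$$Q=\ddot\alpha+2\omega\dot\alpha\dot\beta-\omega^2\alpha\dot\beta^2 .$$
Then $\dot r=h'\dot\beta-\dot\alpha$ and $\ddot r=-2\omega\dot\beta\dot r+\omega^2\dot\beta^2r+h'\ddot\beta-Q$. Therefore
$$\ddot f=(\dot r-\omega\dot\beta r)^2+(rh'-1)\ddot\beta-Qr.\tag{4}$$

*Uniqueness.* For three non-collinear pairs, $\sum_jr_j^2$ is at least a positive multiple of $e^{2\beta}+e^{-2\omega^2\beta}+\alpha^2$. So every $\lambda_w$ tends to $-\infty$ at the boundary.

At a stationary point, the Hessian in a direction $(\dot\alpha,\dot\beta)\ne0$ can be computed along any curve with that velocity. Choose one with $\ddot\beta=Q=0$, so that only the square in (4) remains. The quantity being squared is an affine function of $(z,y)$. Its coefficient of $y$ is $(1-\omega)e^\beta\dot\beta$, and it equals $-\dot\alpha$ when $\dot\beta=0$. It is therefore not identically zero, and cannot vanish at three non-collinear points. So the Hessian of $\lambda_w$ is negative definite.

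*The concave paths.* Let $\gamma$ be a concave path. Letting three pairs coalesce shows that $f$ is convex along $\gamma$ for every single pair. By Lemma 7, $\ddot\gamma$ exists almost everywhere. At such a time, (4) is nonnegative for every $(z,y)$. As $(z,y)$ varies, $(r,h')$ ranges over all of $\mathbb R^2$.

If $\dot\beta=0$, the square in (4) is the constant $\dot\alpha^2$, and nonnegativity forces $\ddot\beta=Q=0$. If $\dot\beta\ne0$, choose $h'=\omega r+\dot\alpha/\dot\beta$, which makes the square vanish. This leaves
$$(\omega r^2-1)\ddot\beta+(\dot\alpha\ddot\beta/\dot\beta-Q)\,r\ge0\quad\text{for all }r.$$
Taking $r=0$ gives $\ddot\beta\le0$, and taking $r$ large gives $\ddot\beta\ge0$. So again $\ddot\beta=Q=0$.

In the coordinates $\xi=e^{\omega\beta}\alpha$ and $\zeta=\sqrt2\,\omega\beta$, these equations read
$$\ddot\zeta=0,\qquad\ddot\xi=\dot\zeta^2\xi.\tag{5}$$
Since $\dot\gamma$ is Lipschitz, $\gamma$ is a classical solution of (5). Such a solution is determined by its two endpoints.

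*No distance.* Suppose that the family is geodesically concave for $d$. The concave path from $(0,\zeta)$ to $(\xi,\zeta)$ is $t\mapsto(t\xi,\zeta)$. By (2), there is $n(\zeta)>0$ with
$$d\big((0,\zeta),(\xi,\zeta)\big)=n(\zeta)\,\xi\quad\text{for all }\xi>0 .$$
For fixed $\zeta_0$ and $\zeta$, the triangle inequality then gives
$$d\big((0,\zeta_0),(\xi,\zeta)\big)=n(\zeta)\,\xi+O(1)\quad\text{as }\xi\to\infty .$$
Apply (2) at $t=\frac12$ to the solution $\gamma(t)=(R\sinh2t,\ \zeta_0+2\delta t)$ of (5), where $\delta=\pm1$. Dividing by $R$ and letting $R\to\infty$ gives
$$n(\zeta_0+\delta)=n(\zeta_0+2\delta)\cosh1 .$$
The choice $(\zeta_0,\delta)=(-1,1)$ yields $n(0)>n(1)$. The choice $(2,-1)$ yields $n(1)>n(0)$. This is a contradiction. ∎

*Remark.* It follows that no homeomorphism onto a convex set makes all the $\ell_x$ concave, since we could pull back the Euclidean distance. No Riemannian or Finsler metric makes them concave along its geodesics either. Those geodesics would be the solutions of (5), which exist for all time. The Hopf–Rinow theorem would then give (2).

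### B. No Connection

Equations (5) are the geodesic equations of an affine connection. The next family shows that even this much structure can be absent.

Let a data vector be a record of fixed length of six-channel, zero-mean Gaussian white noise. For $\alpha,\beta>0$, its covariance is
$$\Sigma=\operatorname{diag}(\kappa_1,\kappa_1^{-1},\kappa_2,\kappa_2^{-1},\kappa_3,\kappa_3^{-1}),\qquad(\kappa_1,\kappa_2,\kappa_3)=\big(\alpha,\ \beta,\ \sqrt{\alpha+\beta}\,\big).\tag{6}$$
We remove the null set of records in which some channel is identically zero.

**Theorem 11.** *The family (6) satisfies the uniqueness hypothesis. However, let $\mathcal M$ be a smooth manifold of any finite dimension with an affine connection, and let $\pi:\mathcal M\to\Omega$ be a smooth surjection. Then some $\ell_x\circ\pi$ fails to be concave along some geodesic.*

*Proof.* Since $\det\Sigma=1$, every cluster has
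$$-\lambda_w=\sum_{i=1}^3\big(a_i\kappa_i+b_i/\kappa_i\big)+\text{const},\qquad a_i,b_i>0 .$$
This tends to $+\infty$ at the boundary. The sum of the first two terms has a positive definite Hessian both in the coordinates $(\alpha,\beta)$ and in $(\ln\alpha,\ln\beta)$.

The third term is $G(\phi)$, where $G(u)=a_3e^u+b_3e^{-u}$ and $\phi=\frac12\ln(\alpha+\beta)$. Its Hessian is
$$G''(\phi)\,\nabla\phi\nabla\phi^\top+G'(\phi)\,\nabla^2\phi .$$
The function $\phi$ is concave in the first coordinates and convex in the second. Use the first at a point where $G'(\phi)\le0$, and the second otherwise. In either case the Hessian of $-\lambda_w$ is positive definite. Definiteness at a stationary point does not depend on coordinates, so the uniqueness hypothesis holds.

Now suppose that every $\ell_x\circ\pi$ is concave along geodesics, and regard the $\kappa_i$ as functions on $\mathcal M$. Letting five channels tend to zero shows that each $\kappa_i$ and each $1/\kappa_i$ is convex along geodesics. By Sard's theorem, there is a point of $\mathcal M$ at which $d\alpha$ and $d\beta$ are linearly independent.

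At that point, let $\operatorname{Hess}$ denote the quadratic form giving second derivatives along geodesics. Convexity of $\kappa_i$ and $1/\kappa_i$ says that
$$0\le\operatorname{Hess}\kappa_i\le2(d\kappa_i)^2/\kappa_i .$$
A nonnegative quadratic form that vanishes on $\ker d\kappa_i$ is a multiple of $(d\kappa_i)^2$. So $\operatorname{Hess}\kappa_i=c_i(d\kappa_i)^2$ with $c_i\ge0$. Differentiating $\kappa_3^2=\alpha+\beta$ twice along geodesics gives
$$\frac{1+c_3\kappa_3}{2\kappa_3^2}\,(d\alpha+d\beta)^2=c_1(d\alpha)^2+c_2(d\beta)^2 .$$
The left side has a nonzero cross term and the right side has none, a contradiction. ∎

*Remark.* By [14, Prop. 3.4], each cluster of this family is geodesically concave for a connection of its own. Theorem 11 shows that no connection serves them all.

## V. Application to k-MLE and k-VARs

### A. Local Maxima of k-MLE

Once (1) has been checked for a family, the output of k-MLE can be certified by local computations alone. The parameter step need only find a stationary point.

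**Proposition 12.** *Let a regular family satisfy U3. Let $\tau^*$ be a binary label matrix, and let each $\theta_k^*$ be a stationary point of its cluster's log-likelihood, with nonsingular Hessian. Suppose that each $x_n$ is strictly more likely under its own cluster's parameter than under the others. Then $\tau^*$ is a strict local maximizer of $F$ on $\mathcal A$.*

*Proof.* By the implicit function theorem, the stationary points extend continuously to $\Theta(\tau)$ for $\tau\in\mathcal A$ near $\tau^*$. They are global maximizers by U4. The strict likelihood inequalities persist near $\tau^*$. Hence, for nearby $\tau\ne\tau^*$,
$$F(\tau)=\mathcal L(\tau,\Theta(\tau))<\mathcal L(\tau^*,\Theta(\tau))\le F(\tau^*).\qquad∎$$

*Remark.* Some condition on ties is needed even for k-means [17].

### B. k-VARs with Non-Gaussian Noise

The simulations in [1] run the Gaussian algorithm on series driven by Student $t$ noise. It is natural to try the true noise density in the likelihood instead. Consider the model
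$$BY_t-CX_t=\epsilon_t,\qquad X_t=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top,\qquad p<t\le T .$$
Here $B$ is lower triangular with positive diagonal, and $C$ is unrestricted. The $\epsilon_t$ are independent with density $e^{-\rho}$, where $\rho$ is $C^2$. The first $p$ values of the series have a fixed positive density.

**Proposition 13.** *Let $T>p\ge1$, and suppose that Assumption 1(a),(b) hold. Then U1 holds if and only if $\rho$ is convex.*

*Proof.* Up to a term free of the parameters,
$$-\ell_x=\sum_{t>p}\rho(BY_t-CX_t)-(T-p)\sum_i\ln B_{ii}.$$
If $\rho$ is convex, this is convex in $(B,C)$, and U1 follows.

Conversely, U1 gives U3 by Proposition 3. Apply (1) at $(B,C)=(I,0)$, in the direction $v$ that changes only the lag-$p$ block of $C$, at rate $I$. Take the series with $Y_1=Rh$, $Y_{p+1}=y$ and all other values zero. As $R\to\infty$,
$$-v^\top H_xv=R^2\,h^\top\nabla^2\rho(y)h+O(1),\qquad s_x=O(R).$$
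The vector $a$ in (1) does not depend on $R$. So $h^\top\nabla^2\rho(y)h\ge0$ for all $h$ and $y$. ∎

Thus the uniqueness hypothesis fails for k-VARs with a Student $t$ likelihood, whatever the degrees of freedom. Multimodality of the Cauchy regression likelihood was observed by Gabrielsen [18].

## VI. Conclusion

We have characterized the regular families in which no cluster has a spurious stationary point. They are the families in which any two parameters are joined by a path that makes every log-likelihood concave. The property can be tested on weighted samples of $q+1$ observations, or by the inequality (1).

With one parameter, the k-MLE uniqueness hypothesis therefore admits only families that are log-concave in some coordinate. With two, it admits families that no distance explains and families that no connection explains. In this precise sense, the convergence theory of [1] does reach beyond distance-based geometry.

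The characterization concerns all data sets at once, and a family that fails it may still behave well on a particular data set. Our proof gives no efficient method for computing the paths.

## Appendix: Proofs for Section III

### A. Proof of Lemma 2

Suppose that the origin is not interior to the convex hull of all the scores. Then some $a\ne0$ has $a^\top s_x\ge0$ for every $x$. Since $\mathbb E_\theta s_x=0$, this forces $a^\top s_x=0$ almost surely, contrary to Assumption 1(b).

So the hull contains a simplex with the origin in its interior. Each vertex is a convex combination of finitely many scores, which proves (i).

By (i), every vector is a nonnegative combination of scores. Apply this to minus the sum of the scores over the given finite set to get (ii).

The mean of an integrable random vector in a finite-dimensional space lies in the convex hull of its range. Applying this to $(s_x,H_x)$ gives (iii).

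### B. Proof of Proposition 4

Multiplying (1) by $w_x$ and summing shows that every analog cluster has a negative semidefinite Hessian at its stationary points.

Suppose that $\theta_0$ is stationary for $\lambda_w$ but $\lambda_w(\theta_1)>\lambda_w(\theta_0)$. By adding a small multiple of an analog cluster from Lemma 2(ii), we may assume that the support of $w$ contains $D_0$. For an analog cluster $u$ and $\delta>0$, put
$$\Phi_u(\theta)=\sum_xu_x\exp\big(-\delta[\ell_x(\theta)-\ell_x(\theta_0)]\big).$$
Expanding in $\delta$ shows that we can fix $\delta$ so small that $\Phi_w(\theta_1)<\Phi_w(\theta_0)$.

Join $\theta_0$ to $\theta_1$ by any continuous curve in $\Omega$, and choose $c$ above the maximum of $\Phi_w$ on it. The set $E=\{\Phi_w\le c\}$ is compact by Assumption 1(c). By Lemma 2(i) and compactness, there is a finite set $D$ whose scores span $\mathbb R^q$ at every point of $E$.

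By Lemma 2(ii), choose $u$ with support containing $D$ and with $\nabla\lambda_u(\theta_0)=0$. Scale $u$ down so that $\Phi=\Phi_{w+u}$ is still below $c$ on the curve and still has $\Phi(\theta_1)<\Phi(\theta_0)$. Let $W$ be the component of $\{\Phi<c\}$ that contains the curve. Then $W\subset E$, and $\Phi=c$ on $\partial W$.

At a point $\theta\in W$, set $w'_x=(w_x+u_x)\exp(-\delta[\ell_x(\theta)-\ell_x(\theta_0)])$. Then
$$\nabla\Phi=-\delta\sum_xw'_xs_x,\qquad\nabla^2\Phi=-\delta\sum_xw'_xH_x+\delta^2\sum_xw'_xs_xs_x^\top .$$
If $\nabla\Phi(\theta)=0$, then $\theta$ is stationary for the analog cluster $w'$. The first term of $\nabla^2\Phi$ is then positive semidefinite. The second is positive definite by the choice of $D$.

Theorem 1 therefore applies to $-\Phi$ on $W$. Since $\theta_0$ is stationary, it minimizes $\Phi$ on $W$. This contradicts $\Phi(\theta_1)<\Phi(\theta_0)$.

### C. Proof of Proposition 6

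Fix $\theta_0,\theta_1$ and let
$$E=\{\theta\in\Omega:\ell_x(\theta)\ge\min(\ell_x(\theta_0),\ell_x(\theta_1))\text{ for all }x\}.$$
This set is compact. It contains every dominating midpoint of any two of its points.

*Step 1: a strictly concave average.* The space $C(E)$ is separable. So there is a sequence $x_1,x_2,\dots$ for which the functions $\ell_{x_i}|_E$ are uniformly dense among all the $\ell_x|_E$. Define on $E$ the continuous function
$$\ell_*=\sum_{i\ge1}\frac{2^{-i}\,\ell_{x_i}}{1+\max_E|\ell_{x_i}|},\qquad|\ell_*|\le1 .$$
If $z$ is a dominating midpoint of distinct $\theta,\theta'\in E$, then
$$\ell_*(z)>\tfrac12\big(\ell_*(\theta)+\ell_*(\theta')\big).\tag{7}$$
Otherwise equality would hold in Definition 3 for every $x_i$, and hence for every $x$. Then $\sqrt{p(\cdot;\theta)p(\cdot;\theta')}$ would integrate to one. By the equality case of the Cauchy–Schwarz inequality, the two distributions would coincide, contrary to Assumption 1(a).

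*Step 2: a continuous selection.* Fix $n$ and write $L=(\ell_{x_1},\dots,\ell_{x_n})$. For $y\in\mathbb R^n$, let $S(y)$ maximize
$$z\mapsto\min_{i\le n}\big(L_i(z)-y_i\big)+\ell_*(z)/n$$
over $E$. The maximizer is unique, because by (7) a dominating midpoint of two maximizers would do strictly better. Uniqueness and compactness make $S$ continuous.

If $y=\frac12(L(\theta)+L(\theta'))$ with $\theta,\theta'\in E$, comparison with a dominating midpoint shows that the maximum is at least $-1/n$. Hence
$$L_i(S(y))\ge y_i-2/n,\qquad i\le n.\tag{8}$$

*Step 3: concave chains.* Fix $J\ge2$ and a closed bounded box $Y\subset\mathbb R^n$ containing $L(E)$. Given $(y^1,\dots,y^{J-1})\in Y^{J-1}$, put $z_0=\theta_0$, $z_J=\theta_1$, and $z_j=S(y^j)$ for $0<j<J$. Replace each $y^j$ by $\frac12(L(z_{j-1})+L(z_{j+1}))$.

This defines a continuous self-map of $Y^{J-1}$, which has a fixed point by Brouwer's theorem. At the fixed point, (8) gives
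$$\ell_{x_i}(z_j)\ge\tfrac12\big(\ell_{x_i}(z_{j-1})+\ell_{x_i}(z_{j+1})\big)-2/n,\qquad i\le n,\quad0<j<J .$$
Let $n\to\infty$ along a subsequence on which the chain converges in $E^{J+1}$. In the limit, $j\mapsto\ell_x(z_j)$ is a concave sequence for every $x=x_i$. By density, it is concave for every $x$.

*Step 4: passage to a path.* Take $J=2^k$, place $z_j$ at time $j/J$, and extract a diagonal subsequence as $k\to\infty$. We obtain a map $\gamma$ from the dyadic rationals of $[0,1]$ into $E$, with endpoints $\theta_0$ and $\theta_1$. Each $g_x=\ell_x\circ\gamma$ is bounded and concave on the dyadic rationals.

Each $g_x$ is Lipschitz on compact subintervals of $(0,1)$. So for $t\in(0,1)$, all accumulation points of $\gamma(t')$ as $t'\to t$ have the same density. They coincide by Assumption 1(a), and they equal $\gamma(t)$ when $t$ is dyadic.

At the left endpoint we have $g_x(t')\ge(1-t')g_x(0)+t'g_x(1)$. Any accumulation point $z$ as $t'\to0$ therefore satisfies $p(x;z)\ge p(x;\theta_0)$ for all $x$. Both densities integrate to one, so $z=\theta_0$. The same argument applies at the right endpoint.

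Since $E$ is compact, $\gamma$ extends continuously to $[0,1]$. The extension is a concave path.

### D. Proof of Lemma 7

Write $g_x=\ell_x\circ\gamma$. By Lemma 2(i) and compactness of the image of $\gamma$, there are a finite set $D$ and $\eta>0$ such that
$$\max_{x\in D}s_x(\gamma(t))^\top v\ge\eta|v|\quad\text{for all }t\text{ and }v.\tag{9}$$
Apply this with $v=\gamma(t)-\gamma(t')$. By Taylor's formula and uniform continuity, whenever $|t'-t|$ is small enough,
$$\tfrac{\eta}{2}\,|\gamma(t')-\gamma(t)|\le\max_{x\in D}\big(g_x(t)-g_x(t')\big).\tag{10}$$

Concavity gives $g_x(0)-g_x(t')\le t'(g_x(0)-g_x(1))$. So (10) yields $|\gamma(t')-\gamma(0)|=O(t')$, and similarly at $1$. Each concave function $g_x$ thus has finite slopes at both ends, and is Lipschitz on $[0,1]$. By (10), $\gamma$ is Lipschitz.

Now put $\Delta=\gamma(t+h)+\gamma(t-h)-2\gamma(t)$. For $x\in D$ and small $h$, uniformly in $t$,
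$$0\ge g_x(t+h)+g_x(t-h)-2g_x(t)=s_x(\gamma(t))^\top\Delta+O(h^2).$$
By (9), $|\Delta|=O(h^2)$. Hence, for some constant $C$, each coordinate of $\gamma$ becomes convex on adding $Ct^2$ and concave on subtracting it. Such a function is differentiable with a Lipschitz derivative.
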